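\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\normalfont(\roman*)},itemsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\boldsymbol{B}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\asym}{asym}
\DeclareMathOperator{\conv}{conv}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

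\title{Limits of Resolvent Lower Bounds on the\\
Haraux and Fenchel--Young Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Combettes and Mayrand bound the Haraux and Fenchel--Young functions
from below by means of a resolvent whose kernel and parameter can be
chosen freely. We ask what fraction of these functions the best
choice guarantees. For a continuous cofinite convex function on a
reflexive Banach space and a fixed parameter, we determine the
optimal fraction of the Fenchel--Young function. It is $1/(1+s)$,
where $s$ is the asymmetry of the Bregman balls and, when $s$ is
finite, the gradient of the function itself is an optimal kernel.
The same kernel is optimal within a factor $5$ for the Haraux
function. We then let the parameter be optimized at every point. For
smooth strongly convex functions on the plane with condition number
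$\kappa$, the best monotone kernel, designed with full knowledge of
the function, misses the Haraux function by a worst-case factor
$\frac12\ln\kappa+O(\ln\ln\kappa)$, as does the identity kernel. In
dimension three or more, the same holds for any fixed number of
monotone kernels. Finally, we construct a Legendre function on
$\RR^3$ for which no finite family of monotone kernels guarantees a
positive fraction of the Haraux function.
\end{abstract}

\section{Introduction}
\label{sec:1}

Let $\XX\neq\{0\}$ be a reflexive real Banach space, paired with its
dual $\XX^*$ by $\pair{\cdot}{\cdot}$. The \emph{Haraux function}
\cite{Brez76} of an operator $A\colon\XX\to 2^{\XX^*}$ and the
\emph{Fenchel--Young function} of a proper function $\varphi$ on
$\XX$ are given at $(x,u^*)\in\XX\times\XX^*$ by
\begin{equation}
\label{e:HL}
H_A(x,u^*)=\sup_{(y,y^*)\in\gra A}\pair{x-y}{y^*-u^*}
\quad\text{and}\quad
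L_\varphi(x,u^*)=\varphi(x)+\varphi^*(u^*)-\pair{x}{u^*}.
\end{equation}
Adding the pairing to $H_A$ gives the Fitzpatrick function
\cite{Fitz88}. One has $L_\varphi\geq H_{\partial\varphi}$ and, if
$A$ is maximally monotone, $H_A\geq 0$. Carlier \cite{Carl23}
strengthened the nonnegativity of these functions in Hilbert spaces
by a remainder that involves one resolvent, and Burachik and
Mart\'inez-Legaz \cite{Bura25} replaced the identity in that
resolvent with a strongly monotone operator. Both results are
instances of the following bounds of Combettes and Mayrand, in which
$\Delta=\partial(\|\cdot\|^2/2)$ is the duality mapping.

\begin{proposition}[{\cite[Propositions~3.5 and 5.3]{Comb26}}]
\label{p:CM}
Let $A\colon\XX\to 2^{\XX^*}$, $(x,u^*)\in\XX\times\XX^*$,
$z\in\XX$, and $\gamma>0$.
\begin{enumerate}
\item
\label{p:CMi}
If $0\in\Delta(z-x)+\gamma(Az-u^*)$, then
$H_A(x,u^*)\geq\|x-z\|^2/\gamma$.
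\item
\label{p:CMii}
If $W\colon\XX\to\XX^*$ and $Wx\in Wz+\gamma(Az-u^*)$, then
$H_A(x,u^*)\geq\pair{x-z}{Wx-Wz}/\gamma$.
\end{enumerate}
\end{proposition}

The point $z$ is a value of a metric resolvent in \ref{p:CMi}, and
of a warped resolvent \cite{Buim20} with \emph{kernel} $W$ in
\ref{p:CMii}. The kernel may be adapted to the operator. For a
Legendre function $\varphi$, the choice $W=\nabla\varphi$ leads in
\cite[Example~6.8]{Comb26} to
\begin{equation}
\label{e:self}
L_\varphi(x,u^*)\geq
\frac{\pair{x-z}{\nabla\varphi(x)-u^*}}{1+\gamma},
\quad\text{where}\quad
\nabla\varphi(z)=\frac{\nabla\varphi(x)+\gamma u^*}{1+\gamma}.
\end{equation}

What is known about the quality of such bounds concerns particular
kernels. The examples of \cite[Section~6]{Comb26} show that a change
of kernel can improve on Carlier's bound. Bauschke, Singh, and Wang
\cite{Baus23} optimized $\gamma$ in Carlier's bound for several
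operators. They recover $H_A$ for the identity and for the normal
cone to a subspace, but not for a rotation by $\pi/2$. More recently,
Yang \cite{Yang26} extended to operators of type (NI) on arbitrary
Banach spaces the comparison made in \cite{Comb26} between $H_A$ and
the squared distance to $\gra A$, with its sharp constant $1/2$. We
know of no earlier result that limits the performance of all kernels
at once.

Our objective is to establish such limits. We allow the kernel to
depend on $A$ and on $x$ in an arbitrary way, and we look for the
least $K$ such that $L_\varphi$, or $H_A$, is everywhere at most $K$
times the resulting bound. There are two regimes.

In the first, $\gamma$ is fixed. For a continuous cofinite convex
function $\varphi$, Theorem~\ref{t:1} shows that, if some kernel
achieves the factor $K$ for $L_\varphi$, then so does \eqref{e:self}
with $\gamma=K-1$. Thus \eqref{e:self} is optimal, and the best
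factor turns out to be a geometric invariant of $\varphi$. For
$H_{\partial\varphi}$, no kernel beats this factor by more than $5$
(Theorem~\ref{t:2}).

In the second regime, $\gamma$ is optimized separately at each
$(x,u^*)$, and the best of $k$ monotone kernels is retained. For
convex functions on $\RR^N$, $N\geq 3$, with condition number
$\kappa$, Theorem~\ref{t:4} places the worst-case factor for the
Haraux function between
\begin{equation}
\frac{\ln\kappa}{2}-\frac{2\ln k}{N-2}
\quad\text{and}\quad
\max\Bigl\{0,\frac{\ln\kappa}{2}-\frac{2\ln k}{N+2}\Bigr\},
\end{equation}
up to $O(\ln\ln\kappa)$. The first estimate holds for kernels
tailored to the function, whereas the second is achieved by kernels
that do not depend on it. For fixed $k$, Carlier's bound is
therefore optimal to leading order in the worst case.

Section~\ref{sec:2} fixes the notation. Fixed parameters are treated
in Section~\ref{sec:3} for the Fenchel--Young function and in
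Section~\ref{sec:4} for the Haraux function. Section~\ref{sec:5}
contains the counterexamples for optimized parameters. They are
complemented in Section~\ref{sec:6} by positive results, and
assembled into one function that defeats every finite family of
monotone kernels. Section~\ref{sec:7} lists what remains open.

\section{Notation}
\label{sec:2}

Standard facts from convex analysis and monotone operator theory can
be found in \cite{Livre1,Zali02}. A function $\varphi$ is
\emph{cofinite} if $\varphi^*$ is real-valued. Hilbert spaces are
identified with their duals, $\RR^N$ carries the Euclidean norm, and
$\mathbb{B}(p;r)$ is the closed ball with center $p$ and radius $r$.
A function on $\RR^N$ has \emph{condition number at most $\kappa$}
if it is $\alpha$-strongly convex with a $\beta$-Lipschitzian
gradient for some $0<\alpha\leq\beta\leq\kappa\alpha$. The next
definition covers both parts of Proposition~\ref{p:CM}.

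\begin{definition}
\label{d:1}
Given operators $A$ and $B$ from $\XX$ to $2^{\XX^*}$ and
$\gamma>0$, the set of \emph{resolvent bounds} at $(x,u^*)$ is
\begin{equation}
\label{e:C}
C^B_{A,\gamma}(x,u^*)=\bigl\{\pair{x-z}{z^*-u^*}\mid
(z,z^*)\in\gra A\;\text{and}\;\gamma(u^*-z^*)\in Bz\bigr\}.
\end{equation}
A \emph{scheme} is a family $\BB=(B_x)_{x\in\XX}$ of operators from
$\XX$ to $2^{\XX^*}$ with domain $\XX$. It is \emph{monotone} if
every $B_x$ is. We write
$C^{\BB}_{A,\gamma}(x,u^*)=C^{B_x}_{A,\gamma}(x,u^*)$.
\end{definition}

By \eqref{e:HL}, every element of \eqref{e:C} is at most
$H_A(x,u^*)$.

\begin{example}
The scheme $B_x=\Delta(\cdot-x)$ produces the bounds of
Proposition~\ref{p:CM}\ref{p:CMi}, for any equivalent norm. The
scheme $B_x=W-Wx$, which we call the \emph{scheme of the kernel $W$},
produces those of Proposition~\ref{p:CM}\ref{p:CMii}. For a
set-valued kernel, one takes $B_x=W-x^*$ for some $x^*\in Wx$. Note
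that a kernel must have domain $\XX$ if it is to give a bound at
every $x$.
\end{example}

\section{Bounds on the Fenchel--Young function with a fixed
parameter}
\label{sec:3}

\begin{definition}
\label{d:2}
Let $\BB$ be a scheme, $\gamma>0$, and $K\in[1,+\infty[$. The pair
$(\BB,\gamma)$ is \emph{$K$-tight for $H_A$} if, for every
$(x,u^*)\in\XX\times\XX^*$, the set $C^{\BB}_{A,\gamma}(x,u^*)$ is
nonempty and each of its elements $c$ satisfies $H_A(x,u^*)\leq Kc$.
It is \emph{$K$-tight for $L_\varphi$} if the same holds with
$A=\partial\varphi$ and with $L_\varphi$ in place of $H_A$.
\end{definition}

No monotonicity or continuity is imposed on the scheme. A tight pair
for $L_\varphi$ can exist only if $L_\varphi$ is real-valued. We
therefore assume in this section that
\begin{equation}
\label{e:hyp}
\varphi\colon\XX\to\RR\;\text{is convex, continuous, and cofinite.}
\end{equation}

\begin{definition}
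The \emph{asymmetry} $\asym\varphi$ of $\varphi$ is the infimum of
the numbers $s>0$ such that
\begin{equation}
\label{e:asym}
\bigl(\forall(z,z^*)\in\gra\partial\varphi\bigr)(\forall v\in\XX)
\quad L_\varphi(z+v,z^*)\leq L_\varphi(z-sv,z^*),
\end{equation}
with $\inf\varnothing=+\infty$.
\end{definition}

Condition \eqref{e:asym} says that every Bregman ball
$S=\{y\in\XX\mid L_\varphi(y,z^*)\leq t\}$ based at $z$ satisfies
$z-S\subset s(S-z)$. Balancedness properties of this kind are
familiar for sections of solutions to the Monge--Amp\`ere equation
\cite{Guti00}. A different measure, which compares the two orders of
the arguments in a Bregman distance, is used in \cite{Baus17}.

\begin{lemma}
\label{l:1}
Let $(z,z^*)\in\gra\partial\varphi$ and set
$d\colon v\mapsto L_\varphi(z+v,z^*)$. Then, for every
$(x,u^*)\in\XX\times\XX^*$,
\begin{equation}
\label{e:three}
L_\varphi(z,u^*)=d^*(u^*-z^*)\quad\text{and}\quad
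L_\varphi(x,u^*)=L_\varphi(x,z^*)+L_\varphi(z,u^*)
+\pair{x-z}{z^*-u^*}.
\end{equation}
\end{lemma}
\begin{proof}
Both identities follow from
$\varphi(z)+\varphi^*(z^*)=\pair{z}{z^*}$, which gives in particular
$d(v)=\varphi(z+v)-\varphi(z)-\pair{v}{z^*}$. The second is the
identity behind \cite[Lemma~1.1]{Carl23}.
\end{proof}

\begin{lemma}
\label{l:2}
Suppose that $\asym\varphi<+\infty$. Then the following hold:
\begin{enumerate}
\item
\label{l:2i}
$\asym\varphi\geq 1$, and \eqref{e:asym} holds for every
$s\geq\asym\varphi$.
\item
\label{l:2ii}
$\varphi$ is Gateaux differentiable and $\nabla\varphi$ is
surjective.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s$ satisfy \eqref{e:asym}. Each function $d$ of
Lemma~\ref{l:1} is convex, continuous, and nonnegative, with
$d(0)=0$.

\ref{l:2i}: If $s<1$, then $d(v)\leq d(s^2v)\leq s^2d(v)$ for every
$v$. Hence $d=0$ and $\varphi$ is affine, which contradicts
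cofiniteness. The second claim holds because $t\mapsto d(-tv)$ is
continuous and increasing on $[0,+\infty[$.

\ref{l:2ii}: Fix $z$ and $v$, and choose $z^*\in\partial\varphi(z)$
such that $\varphi'(z;-v)=-\pair{v}{z^*}$. Then
$0\leq d(tv)/t\leq d(-stv)/t\to 0$ as $t\downarrow 0$, whence
$\varphi'(z;v)=-\varphi'(z;-v)$. Thus $\partial\varphi(z)$ is a
singleton. Since $\varphi^*$ is real-valued, it is continuous and
subdifferentiable on $\XX^*$, and surjectivity follows by
reflexivity.
\end{proof}

We can now identify the best scheme and the best constant.

\begin{theorem}
\label{t:1}
Suppose that \eqref{e:hyp} holds and let $s>0$. Then the following
are equivalent:
\begin{enumerate}
\item
\label{t:1i}
Some pair $(\BB,\gamma)$ is $(1+s)$-tight for $L_\varphi$.
\item
\label{t:1ii}
$\asym\varphi\leq s$.
\item
\label{t:1iii}
$\varphi$ is Gateaux differentiable, and the scheme of the kernel
$\nabla\varphi$ with parameter $\gamma=s$ is $(1+s)$-tight for
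$L_\varphi$.
\end{enumerate}
In particular, a tight pair exists if and only if
$\asym\varphi<+\infty$, in which case the least constant is
$1+\asym\varphi$.
\end{theorem}
\begin{proof}
\ref{t:1i}$\Rightarrow$\ref{t:1ii}: We prescribe the value of the
resolvent and then choose $u^*$ accordingly. Let
$(z,z^*)\in\gra\partial\varphi$ and $v\in\XX$. Set $x=z+v$, take
$b^*\in B_xz$, and set $u^*=z^*+b^*/\gamma$. By \eqref{e:C},
\begin{equation}
\label{e:back}
c=\pair{v}{z^*-u^*}\in C^{\BB}_{\partial\varphi,\gamma}(x,u^*).
\end{equation}
Tightness, Lemma~\ref{l:1}, and the definition of $d^*$ yield
\begin{equation}
sc\geq d(v)+d^*(u^*-z^*)\geq d(v)+\pair{-sv}{u^*-z^*}-d(-sv)
=d(v)+sc-d(-sv),
\end{equation}
which is \eqref{e:asym}.

\ref{t:1ii}$\Rightarrow$\ref{t:1iii}: We use Lemma~\ref{l:2}. Fix
$(x,u^*)$ and set $x^*=\nabla\varphi(x)$. The conditions in
\eqref{e:C} read
\begin{equation}
\label{e:zs}
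z^*=\nabla\varphi(z)\quad\text{and}\quad s(u^*-z^*)=z^*-x^*.
\end{equation}
They can be met since $\nabla\varphi$ is surjective. Take any
solution and set $c=\pair{x-z}{z^*-u^*}$. By \eqref{e:asym}, for
every $v^*\in\XX^*$,
\begin{equation}
d^*(v^*)=\sup_{v\in\XX}\bigl(\pair{-sv}{v^*}-d(-sv)\bigr)
\leq\sup_{v\in\XX}\bigl(\pair{v}{-sv^*}-d(v)\bigr)=d^*(-sv^*).
\end{equation}
For $v^*=u^*-z^*$, this becomes
$L_\varphi(z,u^*)\leq L_\varphi(z,x^*)$. Hence, by \eqref{e:three}
and \eqref{e:zs},
\begin{equation}
L_\varphi(x,u^*)\leq L_\varphi(x,z^*)+L_\varphi(z,x^*)+c
=\pair{x-z}{x^*-z^*}+c=(1+s)c.
\end{equation}

\ref{t:1iii}$\Rightarrow$\ref{t:1i}: Clear.
\end{proof}

\begin{remark}
For $\gamma\geq\asym\varphi$, Theorem~\ref{t:1} turns
\eqref{e:self} into the two-sided estimate
\begin{equation}
\frac{\pair{x-z}{\nabla\varphi(x)-u^*}}{1+\gamma}
\leq L_\varphi(x,u^*)\leq\pair{x-z}{\nabla\varphi(x)-u^*}.
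\end{equation}
By Lemma~\ref{l:2}\ref{l:2i}, the optimal constant is never below
$2$. This value is attained in the quadratic example of
\cite[Remark~6.10]{Comb26}.
\end{remark}

\begin{example}
\label{ex:1}
\leavevmode
\begin{enumerate}
\item
\label{ex:1i}
If $\varphi\colon\RR^N\to\RR$ has condition number at most $\kappa$,
then the optimal constant is at most $1+\sqrt{\kappa}$, and equality
can occur.
\item
\label{ex:1ii}
If $\XX=L^4([0,1])$ and $\varphi=\|\cdot\|^4/4$, then the optimal
constant is $(3+\sqrt{3}+\sqrt[4]{12})/2\approx 3.30$.
\item
\label{ex:1iii}
If $\XX=\RR$ and $\varphi=\cosh$, then no pair is tight.
\end{enumerate}
\end{example}
\begin{proof}
\ref{ex:1i}: We have $\alpha\|v\|^2/2\leq d(v)\leq\beta\|v\|^2/2$,
so that $\asym\varphi\leq\sqrt{\kappa}$. For equality, consider at
$z=0$ the function equal to $\kappa\xi^2/2$ for $\xi\geq 0$ and to
$\xi^2/2$ for $\xi\leq 0$.

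\ref{ex:1ii}: Here $4d(v)=\int_0^1v^2(6z^2+4zv+v^2)$. Testing on
constant functions, we see that \eqref{e:asym} holds if and only if
the quadratic form
$6(s^2-1)\zeta^2-4(s^3+1)\zeta\eta+(s^4-1)\eta^2$ is nonnegative on
$\RR^2$. With $t=s+1/s$, this amounts to $s>1$ and
$2(t-1)^2\leq 3t(t-2)$, that is, to $s>1$ and $t\geq 1+\sqrt{3}$.

\ref{ex:1iii}: Given $s>0$, take $z=st$ and $v=t$. As
$t\to+\infty$, $d(v)\sim\ee^{(s+1)t}/2$, while
$d(-sv)\leq st\,\ee^{st}$.
\end{proof}

\section{Bounds on the Haraux function with a fixed parameter}
\label{sec:4}

Since $H_{\partial\varphi}\leq L_\varphi$, a pair which is $K$-tight
for $L_\varphi$ is $K$-tight for $H_{\partial\varphi}$. Aiming at the
smaller function gains at most an absolute factor.

\begin{theorem}
\label{t:2}
Suppose that \eqref{e:hyp} holds and that some pair is $K$-tight for
$H_{\partial\varphi}$. Then $1+\asym\varphi\leq 5K$. Consequently,
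the scheme of the kernel $\nabla\varphi$ with
$\gamma=\asym\varphi$ is $5K$-tight for both $H_{\partial\varphi}$
and $L_\varphi$.
\end{theorem}
\begin{proof}
Let $(z,z^*)\in\gra\partial\varphi$ and $v\in\XX$, and define $x$,
$u^*$, and $c$ as in \eqref{e:back}. Then
$Kc\geq H_{\partial\varphi}(x,u^*)\geq 0$. Consider the nonnegative
convex function $f\colon t\mapsto L_\varphi(z+tv,z^*)$. If $f$ is
differentiable at $t$ and $y^*\in\partial\varphi(z+tv)$, then
$f'(t)=\pair{v}{y^*-z^*}$, and \eqref{e:HL} gives
$(1-t)(f'(t)+c)\leq Kc$. Hence
\begin{equation}
f'(t)\leq c\Bigl(\frac{K}{1-t}-1\Bigr)
\quad\text{for almost every}\;t<1.
\end{equation}
Integrating over $[0,4/5]$ and over $[1-4K,1-K]$, and using
$\ee^3>20$, we obtain
\begin{equation}
f(4/5)\leq Kc\ln 5\leq Kc(3-\ln 4)\leq f(1-4K)-f(1-K)\leq f(1-4K).
\end{equation}
Since $v$ is arbitrary, \eqref{e:asym} holds with $s=5K-5/4$. The
last claim follows from Theorem~\ref{t:1}.
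\end{proof}

Unlike the Fenchel--Young function, the Haraux function can be
recovered exactly. We determine when this happens, without assuming
that $A$ is a subdifferential.

\begin{theorem}
\label{t:3}
Let $A\colon\XX\to 2^{\XX^*}$ be monotone with $\dom A=\XX$. A pair
$(\BB,\gamma)$ is $1$-tight for $H_A$ if and only if $A=S+a^*$,
where $a^*\in\XX^*$ and $S\colon\XX\to\XX^*$ is bounded and linear,
$S+S^*$ is surjective, and $\BB$ is the scheme of the kernel
$\gamma S^*$.
\end{theorem}
\begin{proof}
Suppose that the pair is $1$-tight. Let $T$ be a selection of $A$
and set $f_x\colon y\mapsto\pair{x-y}{Ty}$. Given $x$ and $z$ in
$\XX$ and $b^*\in B_xz$, set $u^*=Tz+b^*/\gamma$. Then
$H_A(x,u^*)\leq\pair{x-z}{Tz-u^*}$, which implies that
\begin{equation}
\label{e:sup}
(\forall y\in\XX)\quad f_x(y)\leq f_x(z)-\pair{y-z}{u^*}.
\end{equation}
Thus $f_x$ is a pointwise minimum of affine functions, and it is
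concave. For every $v\in\XX$, the function
$\pair{v}{T\cdot}=\lim_{t\to+\infty}f_{tv}/t$ is then concave and,
upon changing $v$ to $-v$, affine. Hence $T=S+a^*$ with $S$ linear.
Being monotone and everywhere defined, $S$ is locally bounded, hence
bounded. So $T$ is maximally monotone and $A=T$. Differentiating in
\eqref{e:sup} gives $S^*(x-z)-Tz=-u^*$, that is,
$b^*=\gamma S^*(z-x)$. This identifies $\BB$. The conditions in
\eqref{e:C} now reduce to
\begin{equation}
\label{e:lin}
(S+S^*)z=S^*x+u^*-a^*,
\end{equation}
and their solvability for every $u^*$ makes $S+S^*$ surjective.
Conversely, under the stated conditions, \eqref{e:lin} is solvable
and its solutions are the maximizers of the concave function
$y\mapsto\pair{x-y}{Ay-u^*}$.
\end{proof}

\begin{remark}
The sufficiency part of Theorem~\ref{t:3} restates the computation
of the Fitzpatrick function of a linear operator in \cite{Baus07}.
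It shows that adapting the kernel can be very effective. On $\RR^2$,
the kernel $S^*$ is exact for a rotation $S$ by any acute angle,
whereas the factor lost by Carlier's bound, even with the best
$\gamma$, becomes unbounded as the angle tends to $\pi/2$; compare
\cite[Example~6.3]{Baus23}.
\end{remark}

\section{Counterexamples for an optimized parameter}
\label{sec:5}

Theorems~\ref{t:1} and \ref{t:2} rest on the fact that one $\gamma$
must serve all points. We now remove this restriction and allow
several kernels as well.

\begin{definition}
\label{d:3}
Let $A\colon\XX\to 2^{\XX^*}$ and let $k\geq 1$ be an integer. Then
$K_k(A)$ is the infimum of the numbers $K\in[1,+\infty[$ for which
there exist monotone schemes $\BB^1,\dots,\BB^k$ such that
\begin{equation}
\label{e:Kk}
\bigl(\forall(x,u^*)\in\XX\times\XX^*\bigr)\quad
H_A(x,u^*)\leq K\sup\bigcup_{i=1}^k\bigcup_{\gamma>0}
C^{\BB^i}_{A,\gamma}(x,u^*).
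\end{equation}
\end{definition}

Our obstruction is a consequence of monotonicity which does not
depend on the values of the parameters. It is a form of Samuelson's
weak axiom of revealed preference \cite{Samu38}.

\begin{lemma}
\label{l:3}
Let $B\colon\XX\to 2^{\XX^*}$ be monotone, let $\gamma_1>0$ and
$\gamma_2>0$, and suppose that $\gamma_1v_1^*\in Bz_1$ and
$\gamma_2v_2^*\in Bz_2$. Then $\pair{z_2-z_1}{v_1^*}\leq 0$ or
$\pair{z_1-z_2}{v_2^*}\leq 0$.
\end{lemma}
\begin{proof}
By monotonicity,
$\gamma_1\pair{z_2-z_1}{v_1^*}+\gamma_2\pair{z_1-z_2}{v_2^*}\leq 0$.
\end{proof}

The plan is to take $x=0$ and to find several values of $u^*$ for
which any points giving good bounds violate, pairwise, the conclusion
of Lemma~\ref{l:3}. We first carry it out for an operator which is
not a gradient.

\begin{proposition}
\label{p:1}
Let $0<\alpha<1$ and set
$A\colon\RR^2\to\RR^2\colon(r,s)\mapsto(r-2(1-\alpha)|s|,s)$. Then
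$A$ is $\alpha$-strongly monotone and $3$-Lipschitzian, and
$K_1(A)\geq 1/(14\alpha)$.
\end{proposition}
\begin{proof}
The first two claims follow from $\bigl||s|-|s'|\bigr|\leq|s-s'|$.
Set $u_\pm=(1,\pm 1)$ and $h_\pm\colon y\mapsto\pair{y}{u_\pm-Ay}$,
so that
\begin{equation}
\label{e:hp}
h_+(r,s)=h_-(r,-s)=r\bigl(1-r+2(1-\alpha)|s|\bigr)+s(1-s).
\end{equation}
Taking $r=s=1/(2\alpha)$ gives $H_A(0,u_\pm)\geq 1/(2\alpha)$. Now
let $y=(r,s)$ satisfy $h=h_+(y)>7$. Since $s(1-s)\leq 1/4$,
\eqref{e:hp} forces $r>0$ and $1-r+2(1-\alpha)|s|>0$. Moreover,
$h\leq r+s-(r-|s|)^2\leq s+|s|+1/4$, whence $s\geq h/2-1/8>3$.
Likewise, if $h_-(y')>7$, then $y'=(r',-s')$ with $r'>0$ and $s'>3$.
Therefore
\begin{equation}
\pair{y'}{u_+-Ay}>s'(s-1)>3(h/2-9/8)>h=\pair{y}{u_+-Ay}.
\end{equation}
Thus $\pair{y'-y}{u_+-Ay}>0$ and, by symmetry,
$\pair{y-y'}{u_--Ay'}>0$. By Lemma~\ref{l:3}, a monotone operator
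$B$ cannot produce bounds greater than $7$ at both $(0,u_+)$ and
$(0,u_-)$, whatever the parameters.
\end{proof}

\begin{remark}
The order $1/\alpha$ is optimal. Indeed, if $A$ is $\alpha$-strongly
monotone and $\beta$-Lipschitzian on a Hilbert space, then the
identity kernel with $\gamma=1/\beta$ is
$(\alpha+\beta)/(2\alpha)$-tight for $H_A$. To see this, normalize
$\beta=1$ and $x=u^*=0$, so that $Az=-z$ and the bound is $\|z\|^2$.
Given $y$, set $v=y-z$, $w=Ay-Az$, and $t=\pair{v}{w}$. Then
$\|v-w\|^2\leq 2(1/\alpha-1)t$ and hence
\[
-\pair{y}{Ay}=\|z\|^2+\pair{z}{v-w}-t
\leq\frac{1+\alpha}{2\alpha}\|z\|^2.
\]
\end{remark}

For gradients we start from $-\ln$, for which every graph point
contributes the same value $1$ to the Haraux function at the origin;
its Fitzpatrick function is computed in \cite{Baus06}. We modify it
near the boundary of a circular cone so as to create large
contributions along each generator. The vector $u^*$ then singles
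out one generator.

\begin{proposition}
\label{p:2}
Let $N\geq 2$, $\ell\geq 7$, and $0<\delta\leq 1$, and let
$\theta_0,\dots,\theta_k$ be unit vectors in $\RR^{N-1}$ at mutual
distances at least $\delta$. Set $M=144\ell^2/\delta^2$. Then there
exist a function $\varphi\colon\RR^N\to\RR$ with condition number at
most $1+M^2\ee^{2\ell}$ and points $u_0,\dots,u_k$ in $\RR^N$ such
that the following hold:
\begin{enumerate}
\item
\label{p:2i}
$H_{\nabla\varphi}(0,u_j)\geq\ell-5$ for every $j$.
\item
\label{p:2ii}
For any monotone operators $B_1,\dots,B_k$ on $\RR^N$, there exists
$j$ such that, for every $i$ and every $\gamma>0$, all the elements
of $C^{B_i}_{\nabla\varphi,\gamma}(0,u_j)$ are at most $1+2/\ell$.
\end{enumerate}
In particular, $K_k(\nabla\varphi)\geq\ell-7$.
\end{proposition}
\begin{proof}
Write $\RR^N=\RR\times\RR^{N-1}$ and $e_1=(1,0)$. For
$\xi\in\RR^{N-1}$, set $p_\xi=(1,\xi)$ and $q_\xi=(1,-\xi)$. If
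$\xi$ and $\theta$ are unit vectors, then
$\pair{p_\xi}{q_\theta}=\|\xi-\theta\|^2/2$. Set
\begin{equation}
\tau=\frac{1}{9\ell^2},\quad\alpha=\frac{1}{M^2\ee^{2\ell}},
\quad\text{and}\quad u_j=-\tau q_{\theta_j}.
\end{equation}
Let $\mathcal{L}=\{(\eta,w)\mid\|w\|\leq\eta\}$ and define a proper
lower semicontinuous convex function by
\begin{equation}
\label{e:g}
g(\eta,w)=
\begin{cases}
\max\bigl\{\ln\bigl((M+1)/\eta\bigr),\,\|w\|-\eta\bigr\},
&\text{if}\;(\eta,w)\in\mathcal{L}\smallsetminus\{0\};\\
+\infty,&\text{otherwise.}
\end{cases}
\end{equation}
Finally, set
\begin{equation}
\varphi\colon y\mapsto\min_{a\in\RR^N}
\Bigl(g(a)+\frac12\|y-a\|^2\Bigr)+\frac{\alpha}{2}\|y\|^2.
\end{equation}
This function is $\alpha$-strongly convex and its gradient is
$(1+\alpha)$-Lipschitzian, which gives the announced condition
number. If $a=\prox_gy$ and $n=a-y$, then $-n\in\partial g(a)$ and
$\nabla\varphi(y)=\alpha y-n$. Hence
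\begin{equation}
\label{e:hj}
h_j(y):=\pair{y}{u_j-\nabla\varphi(y)}
=\pair{a-n}{u_j+n}-\alpha\|y\|^2.
\end{equation}

\ref{p:2i}: Take $a=rp_{\theta_j}+\ell e_1$, where
$r+\ell=(M+1)\ee^\ell$. The two terms of the maximum in \eqref{e:g}
agree at $a$, so that $-q_{\theta_j}\in\partial g(a)$. Thus
$y=a-q_{\theta_j}$ satisfies $\prox_gy=a$. Since
$\|y\|^2\leq 2(r+\ell)^2$, \eqref{e:hj} yields
$h_j(y)\geq(1-\tau)(\ell-2)-2(1+1/M)^2\geq\ell-5$.

\ref{p:2ii}: Call $y$ \emph{$j$-good} if $h_j(y)>1+2/\ell$. We first
locate the $j$-good points. Let $y$ be one, and write
$a=\prox_gy=(\eta,w)$, $r=\|w\|$, and $s=\eta-r\geq 0$. The
subdifferential rules for sums and maxima give
\begin{equation}
\label{e:n}
n=\frac{1-\omega}{\eta}e_1+\omega q_\xi-\nu,
\end{equation}
where $\omega\in[0,1]$, $\xi\in\partial\|\cdot\|(w)$, $\nu$ is normal
to $\mathcal{L}$ at $a$, and $\omega>0$ only if
$\eta\geq(M+1)\ee^s$. As $\mathcal{L}$ is a cone,
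$\pair{a}{\nu}=0$ and therefore $\pair{a}{n}=1+\omega(s-1)$. Also,
$-\pair{n}{u_j+n}\leq\|u_j\|^2/4\leq 1/\ell$. It follows from
\eqref{e:hj} that
\begin{equation}
\label{e:key}
1+\frac{2}{\ell}<h_j(y)\leq 1+\frac{1}{\ell}+\omega(s-1)
-\tau\pair{a}{q_{\theta_j}}-\alpha\|y\|^2.
\end{equation}
Since $\pair{a}{q_{\theta_j}}\geq 0$, we get $\omega>0$ and $s>1$.
So $a$ is interior to $\mathcal{L}$, $\nu=0$, and
\begin{equation}
\label{e:r}
r\geq M\ee^s\geq 2Ms.
\end{equation}
In particular, $\xi=w/r$ is a unit vector. By \eqref{e:n},
\begin{equation}
\label{e:y}
y=rp_\xi+\zeta,\quad\text{where}\quad
\zeta=\bigl(s-\omega-(1-\omega)/\eta,\;\omega\xi\bigr).
\end{equation}
The first coordinate of $\zeta$ lies in $[0,s]$. Hence
$\|\zeta\|\leq\sqrt{2}s$ and $\|y\|\geq\sqrt{2}r$. Next,
\eqref{e:key} shows that each of the three numbers $1/\ell$,
$\tau\pair{a}{q_{\theta_j}}$, and $\alpha\|y\|^2$ is less than
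$\omega s$. In view of \eqref{e:r}, the third of these inequalities
gives $\ee^{2(s-\ell)}<s$ and
\begin{equation}
\label{e:a1}
s<2\ell,\qquad
\sqrt{2}\,\alpha\|y\|<\frac{\omega s}{r}\leq\frac{\omega}{2M}.
\end{equation}
The first one, together with \eqref{e:key}, then gives
\begin{equation}
\label{e:a2}
\tau<\frac{2\omega}{9},\qquad
h_j(y)<(\ell+2)\omega s<2\ell(\ell+2)\omega.
\end{equation}
Since $\pair{a}{q_{\theta_j}}\geq r\|\xi-\theta_j\|^2/2$, the second
one gives
\begin{equation}
\label{e:a3}
\|\xi-\theta_j\|^2<\frac{1}{\tau M}=\frac{\delta^2}{16}.
\end{equation}

Now let $y'$ be $j'$-good, with $j'\neq j$, and mark the associated
quantities with primes. Set
\begin{equation}
v=u_j-\nabla\varphi(y)
=\omega q_\xi-\tau q_{\theta_j}+\frac{1-\omega}{\eta}e_1-\alpha y
\quad\text{and}\quad D=\|\xi-\xi'\|.
\end{equation}
By \eqref{e:a3}, $D>\delta/2$ and $\|\xi'-\theta_j\|\leq 3D/2$.
Hence \eqref{e:a1} and \eqref{e:a2} yield
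\begin{equation}
\pair{p_{\xi'}}{v}\geq\frac{\omega D^2}{2}-\frac{9\tau D^2}{8}
-\frac{\omega}{2M}
\geq\omega\Bigl(\frac{\delta^2}{16}-\frac{1}{2M}\Bigr)
=\frac{(18\ell^2-1)\omega}{2M}
\end{equation}
and, since $\pair{\zeta'}{e_1}\geq 0$,
\begin{equation}
\pair{\zeta'}{v}\geq-s'\Bigl(2\omega+2\tau+\frac{\omega}{2M}\Bigr)
\geq-3\omega s'.
\end{equation}
Using \eqref{e:r} and \eqref{e:y} for $y'$, and then \eqref{e:a2},
we arrive at
\begin{equation}
\pair{y'}{v}\geq(18\ell^2-4)\omega s'>2\ell(\ell+2)\omega
>h_j(y)=\pair{y}{v}.
\end{equation}
Thus $\pair{y'-y}{u_j-\nabla\varphi(y)}>0$ and, symmetrically,
$\pair{y-y'}{u_{j'}-\nabla\varphi(y')}>0$. By Lemma~\ref{l:3}, each
$B_i$ produces a bound greater than $1+2/\ell$ at $(0,u_j)$ for at
most one index $j$. As there are $k+1$ indices, \ref{p:2ii} follows.
The last claim holds because $(\ell-7)(1+2/\ell)\leq\ell-5$.
\end{proof}

\section{The best factor attainable with finitely many kernels}
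\label{sec:6}

Denote by $R_{N,k}(\kappa)$ the supremum of $K_k(\nabla\varphi)$
over the functions $\varphi\colon\RR^N\to\RR$ with condition number
at most $\kappa$. To bound it from above, we use metric resolvents
for gauges. If $E\subset\RR^N$ is a compact convex neighborhood of
$0$, then $m_E$ denotes its gauge and $\sigma_E$ its support
function, and we set $\Delta_E=\partial(m_E^2/2)$. The next proof
relies on the classical differentiation of a Moreau envelope with
respect to its parameter; see \cite[Section~3.1]{Ambr08}.

\begin{lemma}
\label{l:4}
Let $\varphi\colon\RR^N\to\RR$ have condition number at most
$\kappa$, and set $H=H_{\nabla\varphi}(0,0)$. Then there exists
$y\in\RR^N$ such that $H=\pair{y}{n}$, where $n=-\nabla\varphi(y)$,
and the following hold:
\begin{enumerate}
\item
\label{l:4i}
$\|y\|\,\|n\|\leq\sqrt{\kappa}H$.
\item
\label{l:4ii}
Let $E$ be a compact convex neighborhood of $0$ and let $0<c<H$.
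Suppose that, for every $\gamma>0$, the elements of
$C^{\Delta_E}_{\nabla\varphi,\gamma}(0,0)$ are at most $c$. Then
$H\leq c+c\ln\bigl(m_E(y)\sigma_E(n)/c\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The supremum defining $H$ is attained since $\nabla\varphi$ is
continuous and $\alpha$-strongly monotone.

\ref{l:4i}: For $0<t<1$, strong monotonicity gives
$H\geq-\pair{ty}{\nabla\varphi(ty)}\geq t(H+\alpha(1-t)\|y\|^2)$,
that is, $H\geq t\alpha\|y\|^2$. Hence $\alpha\|y\|^2\leq H$. The
same argument applies to $(\nabla\varphi)^{-1}$, which is
$1/\beta$-strongly monotone by the Baillon--Haddad theorem, and it
gives $\|n\|^2\leq\beta H$.

\ref{l:4ii}: For $t>0$, let $z_t$ minimize $\varphi+tm_E^2/2$ and
let $F(t)$ be the minimal value. Then
$-\nabla\varphi(z_t)/t\in\Delta_Ez_t$ and, by Euler's identity, the
corresponding resolvent bound is $tm_E(z_t)^2$. The function $F$ is
concave, and $m_E(z_t)^2/2\leq c/(2t)$ is a supergradient of $F$ at
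$t$. Therefore
\begin{equation}
\label{e:F}
0<t_1<t_2\quad\Rightarrow\quad
F(t_2)-F(t_1)\leq\frac{c}{2}\ln\frac{t_2}{t_1}.
\end{equation}
Set $m=m_E(y)$ and $\sigma=\sigma_E(n)$. Since $m\sigma\geq H>c$, we
can take $t_1=c/m^2$ and $t_2=\sigma^2/c$. On the one hand,
$F(t_1)\leq\varphi(y)+c/2$. On the other hand, convexity gives
$\varphi\geq\varphi(y)+H-\sigma m_E$, whence
$F(t_2)\geq\varphi(y)+H-c/2$. It remains to apply \eqref{e:F}.
\end{proof}

\begin{theorem}
\label{t:4}
Let $N\geq 2$ and $k\geq 1$ be integers, let $\kappa\geq 3$, and set
\begin{equation}
T=\max\Bigl\{0,\frac{\ln\kappa}{2}-\frac{2\ln k}{N+2}\Bigr\}.
\end{equation}
Then the following hold:
\begin{enumerate}
\item
\label{t:4i}
$R_{2,1}(\kappa)\geq\frac12\ln\kappa-2\ln\ln\kappa-11$.
\item
\label{t:4ii}
If $N\geq 3$, then
$R_{N,k}(\kappa)\geq\frac12\ln\kappa-\frac{2}{N-2}\ln(k+1)
-2\ln\ln\kappa-11$.
\item
\label{t:4iii}
$R_{N,k}(\kappa)\leq T+\ln(T+5)+6$. This factor is achieved by
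schemes which depend only on $N$ and $k$, and by the identity kernel
if $k=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:4i}--\ref{t:4ii}: In \ref{t:4i}, take $\delta=1$,
$\theta_0=1$, and $\theta_1=-1$. In \ref{t:4ii}, take
$\delta=(k+1)^{-1/(N-2)}$. By comparing volumes, a maximal
$\delta$-separated subset of the unit ball of $\RR^{N-2}$ has at
least $k+1$ points. Lifting them to a hemisphere in $\RR^{N-1}$
provides $\theta_0,\dots,\theta_k$. In both cases, set
\begin{equation}
\ell=\tfrac12\ln\kappa+2\ln\delta-2\ln\ln\kappa-4.
\end{equation}
The claim is that $R_{N,k}(\kappa)\geq\ell-7$, which is trivial if
$\ell<7$. Otherwise, since $\ell\leq\frac12\ln\kappa$, we have
$M\ee^\ell\leq 36\ee^{-4}\sqrt{\kappa}$ in Proposition~\ref{p:2}.
Hence $1+M^2\ee^{2\ell}\leq 2M^2\ee^{2\ell}\leq\kappa$, and that
proposition gives the claim.

\ref{t:4iii}: Set $\delta=5k^{-1/(N+2)}$. If $\delta>1$, let
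$\mathcal{E}=\{\mathbb{B}(0;1)\}$. Otherwise, take a $\delta$-net $P$
of $\mathbb{B}(0;2)$ with at most $(5/\delta)^N$ points, and let
$\mathcal{E}$ consist of the sets
\begin{equation}
\conv\bigl(\mathbb{B}(p;i\delta^2)\cup\mathbb{B}(0;\delta^2)\bigr),
\quad\text{where}\quad p\in P\;\;\text{and}\;\;
i\in\{1,\dots,\lceil 2/\delta^2\rceil\}.
\end{equation}
In both cases $\mathcal{E}$ has at most $k$ members. We use the
schemes $(\Delta_E(\cdot-x))_{x\in\RR^N}$, $E\in\mathcal{E}$. After
translating $\varphi$ and adding a linear function to it, it is
enough to check \eqref{e:Kk} at $(0,0)$. Let $H$, $y$, and $n$ be as
in Lemma~\ref{l:4}. Since the bounds are nonnegative, we may assume
that $H>0$. We claim that some $E\in\mathcal{E}$ satisfies
\begin{equation}
\label{e:E}
m_E(y)\sigma_E(n)\leq\bigl(1+\tfrac32\delta^2\sqrt{\kappa}\bigr)H
\leq 39\,\ee^TH.
\end{equation}
The second inequality follows from the definitions of $\delta$ and
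$T$. If $\delta>1$, the first follows from
Lemma~\ref{l:4}\ref{l:4i}. If $\delta\leq 1$, we use the
second-order effect that underlies Dudley's approximation of convex
bodies \cite{Dudl74}. Set $\hat y=y/\|y\|$ and $\hat n=n/\|n\|$.
Choose $p\in P$ such that $w=\hat y-\hat n-p$ has norm at most
$\delta$, and then $i$ such that
$0\leq i\delta^2-\|\hat y-p\|\leq\delta^2$. The corresponding set
$E$ contains $\hat y$. Moreover, since
$\|\hat y-p\|=\|\hat n+w\|\leq 1+\pair{w}{\hat n}+\delta^2/2$,
\begin{equation}
\sigma_E(\hat n)=\max\bigl\{\pair{p}{\hat n}+i\delta^2,\delta^2\bigr\}
\leq\pair{\hat y}{\hat n}+\tfrac32\delta^2.
\end{equation}
Multiplying by $\|y\|\,\|n\|$ and invoking
Lemma~\ref{l:4}\ref{l:4i} proves \eqref{e:E}.

Now let $c>0$ be any upper bound for all the resolvent bounds that
our schemes produce at $(0,0)$, and set $\rho=H/c$. If $\rho>1$,
then Lemma~\ref{l:4}\ref{l:4ii} and \eqref{e:E} yield
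$\rho\leq T+5+\ln\rho$. As $\ln\rho\leq\rho/2$, we deduce first that
$\rho\leq 2(T+5)$, and then that $\rho\leq T+6+\ln(T+5)$.
\end{proof}

\begin{remark}
Fix $N\geq 3$ and $k\geq 1$, or take $N=2$ and $k=1$. By
Theorem~\ref{t:4},
\begin{equation}
R_{N,k}(\kappa)=\tfrac12\ln\kappa+O(\ln\ln\kappa)
\quad\text{as}\quad\kappa\to+\infty,
\end{equation}
and Carlier's bound with the best $\gamma$ already achieves this.
The gains from a change of kernel exhibited in
\cite[Section~6]{Comb26} therefore do not affect the leading term of
the worst case. For fixed $N\geq 3$ and $0<\varepsilon<1/2$, bringing
the factor down to $(1/2-\varepsilon+o(1))\ln\kappa$ takes at least
$\kappa^{\varepsilon(N-2)/2-o(1)}$ monotone schemes, while
$\lceil\kappa^{\varepsilon(N+2)/2}\rceil$ suffice.
\end{remark}

Without control on the condition number, a single function can
defeat all finite families of monotone kernels.

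\begin{theorem}
\label{t:5}
There exists a differentiable strictly convex function
$\varphi\colon\RR^3\to\RR$, with $\varphi\geq\|\cdot\|^2/2$, such
that $K_k(\nabla\varphi)=+\infty$ for every $k\geq 1$. On $\RR^2$,
there exists such a function with $K_1(\nabla\varphi)=+\infty$.
These are Legendre functions, and their Haraux functions are
real-valued.
\end{theorem}
\begin{proof}
For every integer $n\geq 7$, apply Proposition~\ref{p:2} with
$\ell=n$, and with $k=n$ if $N=3$ or $k=1$ if $N=2$. Call
$\varphi_n$ the resulting function and $U_n$ the set of the points
$u_j$. By strong convexity, there exists $\rho_n>0$ such that
\begin{equation}
\label{e:out}
\pair{w}{u-\nabla\varphi_n(w)}\leq 0\quad\text{whenever}\quad
u\in U_n\;\;\text{and}\;\;\|w\|\geq\rho_n/2.
\end{equation}
Since $\nabla\varphi_n$ is Lipschitzian, there exists
$\varepsilon_n>0$ such that
$\varepsilon_n|\varphi_n(\rho_n\,\cdot)|\leq(1+\|\cdot\|^2)/16$. Set
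$Q=\|\cdot\|^2/2$, $x_n=3ne_1$, and
\begin{equation}
\psi_n\colon y\mapsto\tfrac14-Q(y-x_n)
+\varepsilon_n\varphi_n\bigl(\rho_n(y-x_n)\bigr).
\end{equation}
Then $Q+\psi_n$ is strongly convex, $\psi_n\geq 3/64$ on
$\mathbb{B}(x_n;1/2)$, and $\psi_n<0$ outside $\mathbb{B}(x_n;1)$.
The function
$\chi\colon t\mapsto\max_{0\leq\omega\leq 1}(\omega t-\omega^2/64)$
is nonnegative and differentiable. It vanishes for $t\leq 0$ and
equals $t-1/64$ for $t\geq 1/32$. Define
\begin{equation}
\varphi=Q+\sum_{n\geq 7}\chi\circ\psi_n.
\end{equation}
Near any given point, $\varphi$ agrees with one of the
differentiable strongly convex functions
\begin{equation}
Q+\chi\circ\psi_n=\max_{0\leq\omega\leq 1}
\bigl((1-\omega)Q+\omega(Q+\psi_n)-\omega^2/64\bigr).
\end{equation}
Hence $\varphi$ is differentiable and strictly convex. Since
$\varphi\geq Q$, it is cofinite, and
$H_{\nabla\varphi}\leq L_\varphi<+\infty$.

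Let $u\in U_n$ and set $u^*=x_n+\varepsilon_n\rho_nu$. For
$y\in\mathbb{B}(x_n;1/2)$ and $w=\rho_n(y-x_n)$, we have
$u^*-\nabla\varphi(y)=\varepsilon_n\rho_n(u-\nabla\varphi_n(w))$ and
\begin{equation}
\pair{x_n-y}{\nabla\varphi(y)-u^*}
=\varepsilon_n\pair{w}{u-\nabla\varphi_n(w)}.
\end{equation}
By \eqref{e:out}, the left-hand side is nonpositive on the boundary
of this ball. By monotonicity of $\nabla\varphi$ along the rays
issuing from $x_n$, it remains nonpositive outside the ball. It
follows that
$H_{\nabla\varphi}(x_n,u^*)=\varepsilon_nH_{\nabla\varphi_n}(0,u)$.
It also follows that, for every monotone operator $B$, each strictly
positive element of $C^B_{\nabla\varphi,\gamma}(x_n,u^*)$ belongs to
$\varepsilon_nC^{B'}_{\nabla\varphi_n,\gamma\varepsilon_n\rho_n}(0,u)$,
where $B'=B(x_n+\cdot/\rho_n)$ is monotone and independent of $u$.
Proposition~\ref{p:2} now gives $K_k(\nabla\varphi)\geq n-7$ for
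every $n\geq\max\{7,k\}$, with $k$ arbitrary if $N=3$ and $k=1$ if
$N=2$.
\end{proof}

\section{Conclusions and future directions}
\label{sec:7}

With a fixed parameter and under \eqref{e:hyp}, the search for a
kernel with the best uniform guarantee on $L_\varphi$ ends with
$\nabla\varphi$. With an optimized parameter, any fixed number of
monotone kernels has, in dimension at least three, the same
worst-case guarantee on $H_{\nabla\varphi}$ as the identity, to
leading order in the condition number. Three questions are not
settled here.
\begin{itemize}
\item
Theorem~\ref{t:1} concerns tightness on all of $\XX\times\XX^*$. For
Legendre functions such as the entropies, one may ask for tightness
only on the product of the interiors of $\dom\varphi$ and
$\dom\varphi^*$. We do not know whether $\nabla\varphi$ remains
optimal in that sense.
\item
For monotone operators which are not subdifferentials, we have
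characterized only the case $K=1$. An analogue of Theorem~\ref{t:2}
would call for a nonlinear substitute for the adjoint which appears
in Theorem~\ref{t:3}.
\item
The denominators $N-2$ and $N+2$ in Theorem~\ref{t:4} do not match.
In particular, we do not know whether two monotone schemes can do
substantially better than one in the plane.
\end{itemize}

\end{document}
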